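\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\post}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\title{A short proof of the second-order expansion of Bayes estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\citet{SMK} derive asymptotically unbiased priors for non-i.i.d.\ models from a second-order expansion of the posterior mean. This paper proves the expansion by integrating by parts against two affine test functions. The argument uses no Gaussian approximation, no expansion of the maximum likelihood estimator, and no posterior moment beyond the second. It needs three derivatives of the log-likelihood and one derivative of the prior at the true parameter. The original proof relies on unstated uniformity and tail conditions. We state them, show that the theorem is false if they are omitted, and verify them for the linear and balanced nested error regression models.
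\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

The bias of a posterior mean is usually of order $n^{-1}$. For i.i.d.\ data, \citet{Hartigan} characterized the priors that remove this term. \citet{SMK} treat general models. Their main theorem (Theorem~1 there and here) expands the posterior mean around the true parameter up to $o_p(n^{-1})$, and their differential equations for the prior are obtained by taking expectations.

Their proof has two stages. First, Laplace's method compares the posterior mean with the maximum likelihood estimator. This involves standardizing the parameter, expanding an exponential and a ratio of integrals, and computing Gaussian fourth moments. Second, the likelihood equation is inverted to second order, in the manner of \citet{CS}. \citet{MY} follow the same route, quoting the first stage from \citet{KTK}. The rigorous posterior expansions of \citet{Johnson}, \citet{DPS} and \citet{Katsevich} also proceed by correcting a Gaussian approximation.

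Integration by parts is a known alternative. \citet{Woodroofe} and \citet{Weng} expand posterior distributions using Stein's identity for the normal law. The work closest to ours in method is that of \citet{DB}, who apply the identity of the posterior itself to successive monomials and bound the remainders by the Brascamp--Lieb inequality. They obtain sharper error bounds than are needed here, for one-dimensional, strongly log-concave densities whose logarithms have bounded derivatives of orders three to six. Their result corresponds to the first stage above. Recently, \citet{Yano} has derived second-order expansions for invariant measures of diffusions, which include posteriors. That theory assumes a compact parameter space, a smooth prior, moment bounds of all orders, and posterior localization at a polynomial rate.

\subsection{Motivation and contributions}

The theorem concerns only the mean, so there should be no need to approximate the posterior distribution. Let $u$ be the deviation of the parameter from its true value, and let $d$ be the claimed expansion. We write down an affine matrix function $F(u)$ for which integration by parts says directly that $u-d$ has a negligible posterior mean. The algebra behind this is a difference of squares, and it produces the correction terms of both stages at once. The error is controlled by a second moment, which is bounded by the same identity with the test function $u$. The complete proof is in Appendix~\ref{app:main}.

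The tools are standard. Polynomial test functions underlie the zero-variance control variates of \citet{AC} and \citet{MSI}. The second-moment bound is the usual Lyapunov estimate for Langevin diffusions. Smooth cutoffs are combined with posterior Stein identities by, for example, \citet{Rosa}. Our contribution is the choice of $F$ and the resulting one-stage proof.

We also correct the hypotheses. Read literally, the assumptions printed by \citet{SMK} do not imply their theorem (Examples~\ref{ex:tail} and~\ref{ex:osc}). Assumption~\ref{asm:tacit} below records the further conditions on which their proof draws. With these, we prove their conclusion unchanged, in any dimension and without independence or log-concavity.

\section{Main results}

\subsection{Second-order bias of Bayes estimators}

Let $\ell_n$ be the log-likelihood of observations $X_1,\ldots,X_n$ with an arbitrary joint density, and let the true value $\theta$ be interior to $\Theta\subset\mathbb R^p$. The prior density $\pi$ may be improper. We write a general parameter value as $\theta+u$ and denote the posterior expectation over $u$ by $\post{\cdot}$. The Bayes estimator is $\hat\theta^B=\theta+\post{u}$, which we suppose exists with probability tending to one. With $\partial_r=\partial/\partial\theta_r$, put
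\begin{gather*}
S_{n,r}=\partial_r\ell_n,\qquad
H_{n,rs}=-n^{-1}\partial_r\partial_s\ell_n,\qquad
K_{n,rst}=n^{-1}\partial_r\partial_s\partial_t\ell_n,\\
I_{n,rs}=n^{-1}S_{n,r}S_{n,s},\qquad
J_{n,rs,t}=-H_{n,rs}S_{n,t},\qquad
a_r=\partial_r\log\pi .
\end{gather*}
These are evaluated at $\theta$ unless an argument is shown. Superscripts denote entries of an inverse matrix. The first assumption is the one printed by \citet{SMK}.

\begin{assumption}\label{asm:printed}
(i) The maximum likelihood estimator is a root of the score, and $\hat\theta^{ML}-\theta=O_p(n^{-1/2})$; (ii) $\ell_n(\theta)=O_p(n)$; (iii) $\ell_n$ is of class $C^3$; (iv) $\pi$ is differentiable, with $\pi(\theta)>0$ so that $a$ is defined; (v) $H_n$ is invertible, and $H_n(\hat\theta^{ML})$ is positive definite.
\end{assumption}

\begin{assumption}\label{asm:tacit}
There are constants $\delta_n\to0$ with $n^{1/2}\delta_n\to\infty$ such that
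\begin{enumerate}
\item[(i)] $H_n$, $H_n^{-1}$ and $K_n$ are $O_p(1)$;
\item[(ii)] $\sup_{|u|\le2\delta_n}|K_n(\theta+u)-K_n(\theta)|=o_p(1)$;
\item[(iii)] $\post{|u|\,1\{|u|>\delta_n\}}=o_p(n^{-1})$.
\end{enumerate}
\end{assumption}

The proof of Lemma~A.1 of \citet{SMK} draws on conditions of type (i) and (ii) when it assigns orders to the Taylor terms and moves $H_n^{-1}$ and $K_n$ from $\hat\theta^{ML}$ to $\theta$. The rates used there are those supplied by a bound on fourth derivatives, which is stronger than (ii). It draws on a condition of type (iii) when it integrates a local expansion over all of $\mathbb R^p$. Since $\delta_n$ may decrease arbitrarily slowly, (iii) presupposes no rate of posterior contraction. Appendix~\ref{app:further} deduces it from the usual identifiability condition.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:printed} and~\ref{asm:tacit},
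\begin{equation}\label{eq:main}
\hat\theta^B=\theta+n^{-1}H_n^{-1}\Big(a+2S_n+\frac12\sum_{r,s}H_n^{rs}A_{n,rs}\Big)+o_p(n^{-1}),
\end{equation}
where the vector $A_{n,rs}$ has entries
\[
A_{n,rsv}=K_{n,vrs}+2J_{n,vr,s}+\sum_{t,j}H_n^{tj}I_{n,sj}K_{n,rtv}\qquad(v=1,\ldots,p).
\]
\end{theorem}

The expansion has a shorter form. For $x\in\mathbb R^p$, let $K_n[x]$ be the matrix with entries $\sum_tK_{n,rst}x_t$, and set
\[
m=n^{-1}H_n^{-1}S_n,\qquad \kappa_v=\sum_{r,s}K_{n,vrs}H_n^{rs}.
\]
Contracting the three terms of $A_{n,rs}$ with $H_n^{rs}$ gives $\kappa$, $-2S_n$ and $nK_n[m]m$, respectively. Thus \eqref{eq:main} is the statement that
\begin{equation}\label{eq:d}
\post{u}=d+o_p(n^{-1}),\qquad\text{where}\quad nH_nd=a+S_n+\tfrac12\kappa+\tfrac n2K_n[m]m .
\end{equation}

\begin{remark}\label{rem:used}
Conditions (i), (ii) and (v) of Assumption~\ref{asm:printed} can be replaced throughout by the only consequence that we use:
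\begin{equation}\label{eq:star}
S_n=O_p(n^{1/2}),\qquad P(H_n\text{ is positive definite})\to1 .
\end{equation}
Of the prior, the theorem needs only that $a=O(1)$ and $\pi(\theta+u)/\pi(\theta)=1+a^\T u+o(1)|u|$ uniformly on $|u|\le2\delta_n$. A prior with this property may depend on $n$.
\end{remark}

To pass to the bias, we adopt the conventions of \citet{SMK}: the expectations below exist, $E(S_n)=0$, and the $o_p(n^{-1})$ remainder of the expansion in question has expectation $o(n^{-1})$. The last is a separate hypothesis, both there and here.

\begin{corollary}\label{cor:one}
Under Assumptions~\ref{asm:printed} and~\ref{asm:tacit} and these conventions, $E(\hat\theta^B)-\theta=E(d)+o(n^{-1})$. When the function $H_n(\cdot)$ is non-random,
\[
E(d)=n^{-1}H_n^{-1}\Big\{a+\frac12\sum_{r,s}H_n^{rs}E(A_{n,rs})\Big\},
\]
so the bias is $o(n^{-1})$ if the expression in braces vanishes.
\end{corollary}

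For random $H_n$, one uses the following limits, which form Assumption~2 of \citet{SMK}.

\begin{assumption}\label{asm:limits}
There are non-random arrays $H,I,J,K$, with $H$ invertible, such that $H_n=H+O_p(n^{-1/2})$, $K_n=K+o_p(1)$, $E(I_n)\to I$ and $E(J_n)\to J$.
\end{assumption}

\begin{corollary}\label{cor:two}
Under Assumptions~\ref{asm:printed}--\ref{asm:limits}, expansion \eqref{eq:main} remains valid when $H_n^{-1}$ and $K_n$ are replaced everywhere by $H^{-1}$ and $K$, with $I_n$ and $J_n$ left unchanged. Under the above conventions for this expansion,
\[
E(\hat\theta^B)-\theta=n^{-1}H^{-1}\{a-\phi(\theta)\}+o(n^{-1}),\qquad
\phi(\theta)=-\frac12\sum_{r,s}H^{rs}A_{rs},
\]
where $A_{rsv}=K_{vrs}+2J_{vr,s}+\sum_{t,j}H^{tj}I_{sj}K_{rtv}$. In particular, $\nabla\log\pi=\phi$ gives second-order unbiasedness.
\end{corollary}

\subsection{Existence of asymptotically unbiased priors}

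The solvability of $\nabla\log\pi=\phi$ is a classical question, independent of Theorem~\ref{thm:main}. We include the answer for completeness and claim no novelty for it. The bisection argument of \citet{Goursat} gives Theorem~2 and Corollary~3 of \citet{SMK} without their hypothesis on interchanging integration and differentiation.

\begin{theorem}\label{thm:exist}
Let $\Theta$ be an open rectangle and $\phi:\Theta\to\mathbb R^p$ be differentiable. The equation $\nabla\log\pi=\phi$ has a positive, twice differentiable solution if and only if the Jacobian of $\phi$ is everywhere symmetric. In that case, for any $c\in\Theta$, a solution is given by
\begin{equation}\label{eq:prior}
\log\pi(\theta)=\sum_{t=1}^p\int_{c_t}^{\theta_t}\phi_t(c_1,\ldots,c_{t-1},z,\theta_{t+1},\ldots,\theta_p)\,dz .
\end{equation}
\end{theorem}

\section{Examples}

The first example shows that Assumption~\ref{asm:tacit} holds in the two principal applications of \citet{SMK}. The other two show that neither its condition (ii) nor its condition (iii) can be deleted. The calculations are in Appendix~\ref{app:examples}.

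\begin{example}[Regression models]\label{ex:reg}
Let $y\sim N(X\beta,\sum_js_jP_j)$, where the $P_j$ are a fixed number of orthogonal projections that sum to the identity and have ranks $nk_j$, with $k_j>0$ fixed. Suppose that the eigenvalues of $n^{-1}X^\T X$ are bounded away from $0$ and $\infty$, and take $\pi(\beta,s)\propto\prod_js_j^{-2}$. Then \eqref{eq:star} and Assumption~\ref{asm:tacit} hold, and hence so does \eqref{eq:main}.

One projection gives linear regression with the prior $\sigma^{-4}$. The within-group and between-group projections give the nested error regression model with $n$ groups of size $q\ge2$. There $s_1=\sigma^2$, $s_2=\sigma^2+q\tau^2$, and the prior is $\sigma^{-4}(\sigma^2+q\tau^2)^{-2}$.
\end{example}

In the next two examples, $\Theta=\mathbb R$, the prior is flat, and $X_1-\theta$ has density $q_n$. The other observations are uniform on $(0,1)$, and all are independent. Hence $\hat\theta^B=X_1-\int xq_n(x)\,dx$.

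\begin{example}[A distant component]\label{ex:tail}
Let $q_n$ be the density of the mixture
\[
(1-n^{-1})N(0,n^{-1})+n^{-1}N(1,n^{-1}).
\]
Everything in Assumptions~\ref{asm:printed} and~\ref{asm:tacit} holds except the tail condition. The right-hand side of \eqref{eq:main} is $X_1+o_p(n^{-1})$, whereas $\hat\theta^B=X_1-n^{-1}$.
\end{example}

\begin{example}[An oscillating third derivative]\label{ex:osc}
Let
\[
q_n(x)\propto\exp\{-nx^2/2+n^{-1/2}\cos(n^{1/2}x)\}.
\]
Everything in Assumptions~\ref{asm:printed} and~\ref{asm:tacit} holds except the uniformity condition on $K_n$, and \eqref{eq:main} again fails at order $n^{-1}$.
\end{example}

\appendix
\numberwithin{equation}{section}
\numberwithin{proposition}{section}

\section{Proofs of the main theoretical results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\delta=\delta_n$. Order symbols involving $u$ are uniform on $|u|\le2\delta$, and inequalities hold with probability tending to one. By Taylor's theorem and Assumption~\ref{asm:tacit}(ii),
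\begin{equation}\label{eq:taylor}
g(u):=a+\nabla\ell_n(\theta+u)=a+S_n-nH_nu+\tfrac n2K_n[u]u+o_p(1)\,n|u|^2 .
\end{equation}
Putting $u=\hat\theta^{ML}-\theta$ gives $S_n=O_p(n^{1/2})$, so $m$ and $d$ are $O_p(n^{-1/2})$. Moreover, $H_n$ is within $o_p(1)$ of the positive definite matrix $H_n(\hat\theta^{ML})$, and $H_n^{-1}=O_p(1)$. Its least eigenvalue $\lambda$ is therefore positive, with $\lambda^{-1}=O_p(1)$. This gives \eqref{eq:star}.

\medskip\noindent\emph{Integration by parts.}
Fix a smooth $\chi:\mathbb R^p\to[0,1]$ that equals $1$ on $\{|x|\le1\}$ and is supported in $\{|x|<2\}$. Define
\[
\rho(u)=\frac{\pi(\theta)e^{a^\T u}}{\pi(\theta+u)}=1+o(1)|u|,\qquad w(u)=\chi(u/\delta)\rho(u),
\]
with $w=0$ for $|u|\ge2\delta$. Then $0\le w\le2$. Let $f$ be a smooth vector field, possibly depending on the data, with $f=O_p(1)$. The divergence of $\chi(u/\delta)e^{a^\T u+\ell_n(\theta+u)}f(u)$ integrates to zero, and the exponential is proportional to $\rho$ times the posterior density. Hence
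\begin{equation}\label{eq:ibp}
\post{w\,(\dv f+f^\T g)}=-\delta^{-1}\post{\rho f^\T(\nabla\chi)(u/\delta)}=o_p(1).
\end{equation}
The last step is Assumption~\ref{asm:tacit}(iii), because the integrand vanishes unless $\delta<|u|<2\delta$, and there $\delta^{-1}\le n|u|$.

\medskip\noindent\emph{First test function.}
Take $f(u)=u$. We have $u^\T(a+S_n)\le|a+S_n|^2/(n\lambda)+n\lambda|u|^2/4$, and the last two terms of \eqref{eq:taylor} contribute $o_p(1)\,n|u|^2$ to $u^\T g$. Thus $p+u^\T g\le O_p(1)-n\lambda|u|^2/2$, and \eqref{eq:ibp} gives
\begin{equation}\label{eq:moment}
\post{w|u|^2}=O_p(n^{-1}).
\end{equation}

\medskip\noindent\emph{Second test function.}
Take for $f$ each row of the matrix
\[
F(u)=\Id+\tfrac12K_n[m+u]H_n^{-1}=\Id+o_p(1).
\]
The vector of row divergences is $\dv F=\kappa/2$. Since $S_n-nH_nu=nH_n(m-u)$ and $K_n[m]u=K_n[u]m$,
\[
F(u)(S_n-nH_nu)=S_n-nH_nu+\tfrac n2K_n[m]m-\tfrac n2K_n[u]u .
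\]
Multiplication by $F$ changes the other terms of \eqref{eq:taylor} by only $o_p(1)(1+n|u|^2)$. The terms in $K_n[u]u$ therefore cancel, and the definition of $d$ in \eqref{eq:d} gives
\[
\dv F+Fg=nH_n(d-u)+o_p(1)(1+n|u|^2).
\]
By \eqref{eq:ibp} and \eqref{eq:moment}, it follows that $\post{w(u-d)}=o_p(n^{-1})$.

\medskip\noindent\emph{Removing the weight.}
For $|u|\le\delta$ we have $|1-w|=o(1)\,w|u|$. For $|u|>\delta$ we have $|1-w|\le1$ and $|d|\le|u|$. Consequently,
\[
|\post{(1-w)(u-d)}|\le o(1)\post{w(|u|^2+|d|^2)}+2\post{|u|\,1\{|u|>\delta\}}=o_p(n^{-1}).
\]
Adding the last two estimates proves \eqref{eq:d}, which is \eqref{eq:main}. \qed

\subsection{Proofs of Corollaries~\ref{cor:one} and~\ref{cor:two}}

Corollary~\ref{cor:one} is the expectation of \eqref{eq:main}. For Corollary~\ref{cor:two}, write
\[
nd=H_n^{-1}S_n+H_n^{-1}\big(a+\tfrac12\kappa+\tfrac n2K_n[m]m\big).
\]
The second term is a polynomial in the entries of $H_n^{-1}$, $K_n$ and $I_n=O_p(1)$. It changes by $o_p(1)$ when the first two are replaced by their limits. In the first term, substitute
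\[
H_n^{-1}=H^{-1}(2\,\Id-H_nH^{-1})+H^{-1}(H_n-H)H_n^{-1}(H_n-H)H^{-1}.
\]
The last matrix is $O_p(n^{-1})$, so it contributes $o_p(1)$. The $v$th entry of $-H_nH^{-1}S_n$ is $\sum_{r,s}H^{rs}J_{n,vr,s}$. This proves the stated expansion. Its leading part is affine in $S_n$, $I_n$ and $J_n$ with non-random coefficients, so taking expectations gives the bias. \qed

\subsection{Proof of Theorem~\ref{thm:exist}}

Necessity is Young's theorem that a twice differentiable function has a symmetric Hessian. For sufficiency, let $\gamma(R)$ be the line integral of $\phi$ around a closed, two-dimensional, axis-parallel rectangle $R\subset\Theta$. Repeated quartering gives nested rectangles $R_k$, shrinking to a point $z$, with $|\gamma(R_k)|\ge4^{-k}|\gamma(R)|$. By symmetry of the Jacobian, the affine approximation of $\phi$ at $z$ is a gradient and contributes nothing to $\gamma(R_k)$. The remainder is $o(2^{-k})$ on a path of length $O(2^{-k})$. Hence $\gamma(R)=0$.

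Now integrate $\phi$ from $c$ to $\theta$, moving each coordinate once. Exchanging two consecutive moves changes the integral by some $\pm\gamma(R)=0$, so their order is immaterial. Moving the $t$th coordinate last shows that the $t$th partial derivative of the integral is $\phi_t$. The order $p,\ldots,1$ gives \eqref{eq:prior}. \qed

\section{Further discussion on the main theoretical results}\label{app:further}

Conditions of the kind customary for Laplace's method \citep{KTK} imply Assumption~\ref{asm:tacit}. Let $D_n(u)=n^{-1}\{\ell_n(\theta+u)-\ell_n(\theta)\}$ for $\theta+u\in\Theta$.

\begin{proposition}\label{prop:suff}
Suppose that Assumptions~\ref{asm:printed} and~\ref{asm:tacit}(i) hold, together with the following conditions:
\begin{enumerate}
\item[(a)] $\sup_{|u|\le\epsilon_n}|K_n(\theta+u)-K_n(\theta)|=o_p(1)$ whenever $\epsilon_n\to0$;
\item[(b)] for each $\epsilon>0$, there is $c>0$ such that $P\{\sup_{|u|>\epsilon}D_n(u)\le-c\}\to1$;
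\item[(c)] $\int|u|\pi(\theta+u)e^{kD_n(u)}du=O_p(1)$ for some fixed $k\ge0$.
\end{enumerate}
Then Assumption~\ref{asm:tacit} holds.
\end{proposition}

Condition (a) holds if the fourth derivatives of $\ell_n$ are $O_p(n)$ uniformly near $\theta$. Condition (c) holds with $k=0$ if the prior has a finite first moment.

\begin{proof}
As at the start of Appendix~\ref{app:main}, $S_n=O_p(n^{1/2})$. Thus $nD_n=o_p(1)$ uniformly on $|u|\le n^{-1}$, and the reciprocal of $\int\pi(\theta+u)e^{nD_n(u)}du$ is $O_p(n^p)$. By (b) and (c), for each fixed $\epsilon>0$,
\[
T_n(\epsilon):=n\post{|u|\,1\{|u|>\epsilon\}}=O_p(n^{p+1}e^{-c(n-k)})=o_p(1).
\]
Choose increasing integers $n_j\ge j^3$ such that $P\{T_n(1/j)>1/j\}<1/j$ for $n\ge n_j$, and set $\delta_n=1/j$ for $n_j\le n<n_{j+1}$. This gives (iii), and (a) gives (ii).
\end{proof}

\section{Derivations for the examples}\label{app:examples}

\subsection{Regression models}

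We verify \eqref{eq:star}, Assumption~\ref{asm:tacit}(i), and conditions (a)--(c) of Proposition~\ref{prop:suff}. These are unaffected by an invertible linear change of parameter, so we work with $(\beta,s)$. Denote the true value by $(\beta^0,s^0)$, and put $\varepsilon=y-X\beta^0$ and $b=\beta-\beta^0$. Up to a constant,
\[
\ell_n=-\frac n2\sum_j\Big\{k_j\log s_j+\frac{Q_j(\beta)}{s_j}\Big\},\qquad Q_j(\beta)=n^{-1}|P_j(\varepsilon-Xb)|^2 .
\]
Computing variances gives $X^\T P_j\varepsilon=O_p(n^{1/2})$ and $Q_j(\beta^0)=k_js_j^0+O_p(n^{-1/2})$. Hence $S_n=O_p(n^{1/2})$. Up to $o_p(1)$, the matrix $H_n$ is block diagonal with blocks $\sum_jX^\T P_jX/(ns_j^0)$ and $k_j/\{2(s_j^0)^2\}$. The quadratics $Q_j$ have $O_p(1)$ coefficients, so each derivative of $\ell_n$ is $O_p(n)$ uniformly near the true value. This proves \eqref{eq:star}, Assumption~\ref{asm:tacit}(i) and (a).

Let $\varepsilon_j$ be the projection of $\varepsilon$ on the column space of $P_jX$, so that $E|\varepsilon_j|^2\le ps_j^0$. Since $2\varepsilon^\T P_jXb\le2|\varepsilon_j|^2+|P_jXb|^2/2$,
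\[
Q_j(\beta)\ge k_j\hat s_j+\frac{|P_jXb|^2}{2n},\qquad
\hat s_j:=\frac{|P_j\varepsilon|^2-2|\varepsilon_j|^2}{nk_j}=s_j^0+o_p(1).
\]
Let $h(x)=\log x+x^{-1}-1$, which decreases to $0$ on $(0,1]$ and increases on $[1,\infty)$. For some $c_0>0$,
\[
-2D_n\ge\sum_jk_jh(s_j/\hat s_j)+\frac{c_0|b|^2}{\max_js_j}+o_p(1),
\]
where the last term is free of the parameter. If $|u|>\epsilon$, then either $|s-s^0|>\epsilon/2$, or else $s$ is bounded and $|b|>\epsilon/2$. In both cases the right-hand side is bounded away from zero with probability tending to one, which proves (b). The same bound shows that integrating $|u|\pi e^{kD_n}$ over $b$ leaves at most
\[
O_p(1)\prod_j(1+s_j)^{p+1}s_j^{-2-kk_j/2}\exp\{-kk_js_j^0/(4s_j)\}.
\]
For large $k$ this is integrable over all positive $s_j$, which proves (c).

\subsection{Location models}

Take $\delta_n=n^{-1/4}$ and $Z=n^{1/2}(X_1-\theta)$. In both examples, $Z$ converges in distribution to $N(0,1)$, and $\ell_n(\theta)=O_p(\log n)$.

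In Example~\ref{ex:tail},
\[
\log q_n(x)=\text{const}-nx^2/2+\log\{1+e^{n(x-1/2)}/(n-1)\}.
\]
On $|x|\le1/4$, the last term and its first three derivatives are exponentially small. Outside this interval, $q_n(x)/q_n(0)=O(n^{-1})$. The mode of $q_n$ is therefore unique and exponentially close to $0$. With probability tending to one, $S_n=n^{1/2}Z$, while $H_n=1$ and $K_n=0$ near $\theta$, all up to exponentially small errors. Thus Assumptions~\ref{asm:printed} and~\ref{asm:tacit}(i)--(ii) hold, and $\theta+d=X_1+o_p(n^{-1})$. The mean of $q_n$, however, is $n^{-1}$.

In Example~\ref{ex:osc}, $q_n$ is symmetric with its unique mode at $0$, so $\hat\theta^B=\hat\theta^{ML}=X_1$. It is bounded by a constant times the $N(0,n^{-1})$ density, which gives Assumption~\ref{asm:tacit}(iii). Differentiation yields
\[
S_n=n^{1/2}Z+\sin Z,\qquad H_n=1+n^{-1/2}\cos Z,\qquad K_n=-\sin Z,
\]
and $H_n(\hat\theta^{ML})=1+n^{-1/2}$. Hence Assumptions~\ref{asm:printed} and~\ref{asm:tacit}(i) hold. Substituting in the definition of $d$ gives
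\[
n(\theta+d-\hat\theta^B)=\tfrac12(1-Z^2)\sin Z-Z\cos Z+o_p(1),
\]
which does not tend to zero in probability.

\end{document}
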